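# Sharp Oracle Complexity under Noise with Rare Inliers via Symmetrization and Multiscale Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth non-convex optimization with IID additive gradient noise of unknown law, given one noiseless gradient at a reference point. Symmetrization is known to achieve complexity $\widetilde{\mathcal O}(\epsilon^{-4})$ in this setting, with constants that depend on how much noise mass lies near the origin. We determine the optimal exponent of this mass. Our only noise assumption is $\mathbb P(\|z\|\le\sigma)\ge q$, with no moments, symmetry or density. Estimating a single gradient to accuracy $\epsilon$ can then take $\sigma^2/(q^2\epsilon^2)$ oracle calls, which suggests a total of $L\Delta\sigma^2/(q^2\epsilon^4)$. We show that optimization is cheaper than this. For $\epsilon\le cq^7\sigma$, the dimension-free minimax complexity is
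$$\frac{L\Delta\sigma^2}{q\,\epsilon^4}+\frac{\sigma^2}{q^2\epsilon^2},$$
up to a factor $q^{-o(1)}$ and a logarithm. The upper bound has two ingredients. First, a calibrated symmetrized estimator shows that every noise law has at most one expensive direction. Second, a multiscale search makes progress while rarely measuring the gradient in that direction. The search also improves on SGD under finite variance: if the noise has variance $\sigma_1^2$ in one fixed direction and $\sigma_2^2\le\sigma_1^2$ in all others combined, the factor $\sigma_1^2+\sigma_2^2$ in the leading term can essentially be replaced by $\sigma_1\sigma_2$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is $L$-smooth, possibly non-convex, and has initial optimality gap at most $\Delta$. The goal is an $\epsilon$-stationary point, i.e., a point with $\|\nabla F(x)\|\le\epsilon$. A call to the oracle at $x$ returns $Y(x)=\nabla F(x)+z$, where $z$ is a fresh draw from an unknown law $P$.

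Armacki, Bajović, Jakovetić and Kar [1] showed that one noiseless gradient $\nabla F(y)$ makes this problem tractable even for skewed noise without moments. Their Symmetrized Gradient Estimator (SGE), $Y(x)-Y(y)+\nabla F(y)$, has symmetric noise. Passing it through a bounded nonlinearity gives the method N-SGE, with complexity $\widetilde{\mathcal O}(\epsilon^{-4})$. The noise enters their bound through constants that reflect its mass near the origin. When there are no moments, this mass takes over the role of the variance, so it is natural to ask:

> *If all we know is that $\|z\|\le\sigma$ with probability at least $q$, how does the oracle complexity depend on $q$?*

There is an obvious guess. Gradient descent takes $L\Delta/\epsilon^2$ steps, and one accurate gradient costs $\sigma^2/(q^2\epsilon^2)$ calls in the worst case. Under bounded variance, and under a bounded $p$-th moment, the product of the corresponding two quantities is the optimal complexity. We show that here the product overestimates it by a factor of almost $1/q$.

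**Table 1.** Oracle complexity under IID noise, given one noiseless gradient. Logarithmic factors are omitted, and the last three rows concern $\epsilon\le cq^7\sigma$.

| Result | Noise | Complexity |
|---|---|---|
| N-SGE [1] | density with an overlap condition | $\epsilon^{-4}$, law-dependent constant |
| Gradient descent, fresh estimate at each step | $\mathbb P(\lVert z\rVert\le\sigma)\ge q$ | $L\Delta\sigma^2q^{-2}\epsilon^{-4}$ |
| Theorem 2 (upper bound) | same | $q^{-o(1)}\big(L\Delta\sigma^2q^{-1}\epsilon^{-4}+\sigma^2q^{-2}\epsilon^{-2}\big)$ |
| Theorem 3 (lower bound) | same | $L\Delta\sigma^2q^{-1}\epsilon^{-4}+\sigma^2q^{-2}\epsilon^{-2}$ |

**Literature review.** For unbiased noise with variance $\sigma^2$, SGD needs $\mathcal O(L\Delta\sigma^2\epsilon^{-4})$ calls [2], and this is optimal over state-dependent noise [3]. With a bounded moment of order $p\in(1,2]$, the exponent becomes $(3p-2)/(p-1)$; see [4] and the recent refinements in [5]. Nonlinear methods under symmetric noise go back to [6] and were studied in a general framework in [7]. The reference gradient of [1] was later combined with medoid sampling in [8].

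Noise that is small only with probability $q$ is known in robust statistics as oblivious noise. In regression, its usual cost is a factor $q^{-2}$ [9, 10]. The closest optimization result is that of Diakonikolas, Karmalkar, Park and Tzamos [11], who also compare the noise at the iterate with the noise at a fixed point. Their model has an additional state-dependent noise and no noiseless gradient. Their method returns a list of candidates, at a cost exponential in $1/\epsilon$.

Search methods are known to beat gradient descent when the entire problem is low-dimensional [12, 13]. Here the dimension is unrestricted, and only the difficult part of the noise is low-dimensional. To our knowledge, the optimal dependence on $q$ in the model of [1] has not been studied.

**Contributions.** We construct a Calibrated SGE (CSGE), whose variance is $\widetilde{\mathcal O}(\sigma^2R/q)$ along one direction and $\widetilde{\mathcal O}(\sigma^2/(qR))$ in all others combined, for some $R\in[1,4/q]$. We then give a method, Multiscale Search Descent (MSD), whose leading cost is governed by the geometric mean of these two variances. The parameter $R$ cancels, leaving $\sigma^2/q$. Finally, we prove a lower bound for all randomized algorithms that matches both terms of the resulting complexity, up to the factors stated above.

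**Technical challenges and novelty.** To avoid paying for the outliers, we use a nonlinearity that decays at infinity. Its denoised version need not be monotone, so we first rescale space to make it locally monotone. The rescaling is modeled on M-estimators of scatter [14] and iterative Forster transforms [15, 16], and the resulting estimator is a one-step correction in the sense of [17, Section 5.7].

The main difficulty is to descend without knowing the sign of one partial derivative. Trying both signs creates a tree of trajectories, which we prune by dynamic programming. Comparing distant trajectories is itself costly, and the main new device is a hierarchy that makes such comparisons rare and coarse. The lower bound adapts the chain of [18] and the gating idea of [3] to state-independent noise.

**Paper organization.** Section 2 describes the methods, Section 3 states the results, Section 4 discusses them, and Section 5 concludes. All proofs are in the Appendix.

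**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $F^\star=\inf F$. The constants $c,C$, and those hidden in $\mathcal O(\cdot)$, are positive and universal. For a unit vector $e$, we set $\Pi=I-ee^\top$ and call $s(x)=\langle e,x\rangle$ the *level* of $x$. In the upper bounds we assume $d\ge2$, adding a dummy coordinate if needed.

## 2 Proposed Methods

Subsection 2.1 introduces the estimator, and Subsection 2.2 the search method. Throughout, expectations are estimated by the geometric median of means (Lemma 1).

### 2.1 CSGE

Dividing $F$ and the oracle replies by $\sigma$, we may take $\sigma=1$. Define
$$\chi(w)=\frac1{1+\|w\|^2},\qquad\Psi(w)=\chi(w)\,w.$$
The Jacobian of $\Psi$ is $\chi I-2\Psi\Psi^\top$. For a matrix $W$, let
$$a(W)=\mathbb E\,\chi(Wz),\qquad J(W)=a(W)I-2\,\mathbb E\big[\Psi(Wz)\Psi(Wz)^\top\big].$$
Both can be estimated, because $Y(y)-\nabla F(y)$ is a sample from $P$.

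**Algorithm 1 (Calibration).** Set $\eta=1/(20\log(2/q))$ and $W=I$. Repeat:

1. From fresh calls at $y$, compute $\hat a$ and a symmetric $\hat J$ within $\epsilon$ of $a(W)$ and $J(W)$.
2. If $\lambda_{\min}(\hat J)\ge2\eta\hat a$, return $(W,\hat J)$.
3. Otherwise, take a unit eigenvector $u$ for $\lambda_{\min}(\hat J)$ and set $W\leftarrow(I-\eta uu^\top)W$.

Given a rough approximation $p$ of $\nabla F(x)$, called the *pilot*, the estimator is
$$g(x;p)=p+W^{-1}\hat J^{-1}\Big[\Psi\big(W(Y(x)-p)\big)-\Psi\big(W(Y(y)-\nabla F(y))\big)\Big].\tag{2}$$
Like SGE, it uses one call at $x$ and one at $y$. Unlike SGE, it takes the difference after applying the nonlinearity.

Let $R_1\ge R_2$ be the two largest singular values of $W^{-1}$. We set $R=R_1/R_2$ and let $e$ be a unit left singular vector for $R_1$. This is the expensive direction.

### 2.2 MSD

The method takes a direction $e$, a ratio $R\ge1$ and an estimator $g(x;p)$. We describe it in *normalized units*, replacing $F$ by $x\mapsto\frac{16L}{\epsilon^2}F\big(\frac{\epsilon}{4L}x\big)$. The cost is then $1$-smooth, its gap is at most $16L\Delta/\epsilon^2$, and the target is $\|\nabla F\|\le4$.

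MSD makes three kinds of *measurements*: of $\Pi\nabla F(x)$, of $\nabla F(x)$, and of differences $F(x')-F(x)$. The first two use samples of $\Pi g(x;p)$ and $g(x;p)$. The third uses samples of
$$\big\langle g(x+U(x'-x);p),\,x'-x\big\rangle,\qquad U\sim\mathrm{Unif}[0,1].\tag{3}$$
No function-value oracle is needed.

Let $m=\lceil\sqrt{\log_2(2R)}\rceil$ and $M=2^m$. Let $\ell\ge0$ be the least integer with $M^\ell\ge R$, and let $K$ be the least power of two with $K\ge\max\{16L\Delta/\epsilon^2,M^\ell\}$. For $0\le k\le\ell$, put
$$r_k=M^k,\qquad c_k=8^{-k},\qquad\Lambda_k=\frac{\min\{r_k^2,K\}}{c_k},\qquad\tau_k=c_kr_{k-1}\ \ (k\ge1).$$
Note that $\Lambda_k$ is a multiple of $r_k$.

The basic subroutine is a *scout of order $k$*, launched at a point $x$ with its clock at zero. At times $r_k,2r_k,\dots,\Lambda_k$, it *reports* points on the two levels $s(x)\pm r_k$. After time $\Lambda_k$ it is *finished*, and it keeps its final state.

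**Order 0.** Measure $\Pi\nabla F(x)$ to accuracy $1$. Let $\hat d\perp e$ be the unit vector along the estimate, or $0$ if the estimate vanishes. At time $1$, report $x-\hat d+e$ and $x-\hat d-e$.

**Order $k\ge1$.** There are *stations* $i=-M,\dots,M$, located at the levels $s(x)+ir_{k-1}$. Each is empty or holds one *record* $(x_i,t_i)$, which consists of a point on its level and the time it was installed. The record's *score* is
$$S_i=F(x_i)+4c_kt_i.$$
Initially, station $0$ holds $(x,0)$ and the others are empty. Every occupied station with $|i|<M$ runs a scout of order $k-1$, launched at $x_i$ at time $t_i$. Replacing a record discards its scout and launches a new one. At each time $t=r_{k-1},2r_{k-1},\dots,\Lambda_k$:

1. Advance all unfinished scouts of order $k-1$ to their next report, and collect the reported points.
2. Process these points one at a time. A point $x'$ lies on the level of some station $i$. If the station is empty, install $(x',t)$. Otherwise, measure $F(x')+4c_kt-S_i$ to accuracy $\tau_k$, and install $(x',t)$ if the estimate is at most $-\tau_k$.
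3. If $t$ is a multiple of $r_k$, report the orthogonal projections of every $x_i$ onto both levels $s(x)\pm r_k$.

A report contains at most $4M+2$ points. Step 2 only compares points on the same level, so a scout never uses the expensive component of $g$.

**Algorithm 2 (MSD).** Start at $x=y$, with a pilot $p$ within $1$ of $\nabla F(y)$.

1. *Descent.* Launch a scout of order $\ell$ at $x$. For each point $x'$ reported at time $t$, measure $F(x')-F(x)$ to accuracy $c_\ell t/4$. If the estimate is at most $-3c_\ell t/4$, measure $\nabla F(x')$ to accuracy $1$, take the result as the new pilot, set $x\leftarrow x'$, and restart this step.
2. *Trace-back.* If the scout finishes without such a point, do the following for $k=\ell,\dots,1$. Let $x$ be the launch point of the current scout of order $k$. Measure $S_i-F(x)$ to accuracy $\tau_k/2$ at each occupied station, and pass to the scout of the station with the smallest estimate.
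3. Output the launch point of the resulting scout of order $0$.

The algorithm stops with an arbitrary output if a step is undefined or the budget stated below is exceeded.

## 3 Main Results

Subsection 3.1 lists the assumptions and Subsection 3.2 gives the key lemmas. Subsections 3.3 and 3.4 present the guarantees.

### 3.1 Preliminaries

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz and $F(y)-F^\star\le\Delta$. The parameters $L,\Delta$ are known, and $\epsilon^2\le L\Delta$.

**Assumption 2.** The gradient $\nabla F(y)$ is given. The noise vectors are IID, with $\mathbb P(\|z\|\le\sigma)\ge q$ for known $\sigma>0$ and $q\in(0,1/2]$.

*Remark 1.* The noiseless gradient cannot be dropped; see also [11]. The cost $\|x\|^2/2$ with noise uniform on $\{0,b\}$ produces the same replies as $\|x+b\|^2/2$ with noise uniform on $\{-b,0\}$.

The next assumption collects what MSD needs from its estimator. The universal constant $C_0\ge1$ is fixed in Appendix C.

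**Assumption 3.** A unit vector $e$ and numbers $R\ge1$ and $v\ge\epsilon^2$ are known. At most two oracle calls produce a fresh copy of $g=g(x;p)$. Whenever $\|\nabla F(x)-p\|\le C_0R^{9/4}\epsilon$,
$$\|\mathbb Eg-\nabla F(x)\|\le\frac{\epsilon}{C_0R^{5/4}},\qquad\mathbb E\|\Pi(g-p)\|^2\le v,\qquad\mathbb E\|g-p\|^2\le R^2v.$$

### 3.2 Analysis Setup

We use one standard estimation result.

**Lemma 1** ([19]). *Let $X$ be a random element of a Euclidean space with $\mathbb E\|X-\mathbb EX\|^2\le V$. For $\alpha>0$ and $\delta'\in(0,1/2)$, a geometric median of means of $\mathcal O\big((1+V/\alpha^2)\log(1/\delta')\big)$ independent copies is within $\alpha$ of $\mathbb EX$ with probability at least $1-\delta'$.*

The first key lemma shows that every noise law has at most one expensive direction.

**Lemma 2.** *Let Assumption 2 hold with $\sigma=1$, and let $\epsilon\le\eta q/8$. Suppose that all estimates in Algorithm 1 have the stated accuracy. Then the algorithm stops after $\mathcal O(\eta^{-2})$ rounds, and $1\le R\le4/q$. Moreover, if $\epsilon\le\rho\le\sqrt{q/2}$ and $\|\nabla F(x)-p\|\le\rho$, the estimator (2) satisfies*
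$$\|\mathbb Eg-\nabla F(x)\|\le\frac{12\rho^2}{\eta q},\qquad\mathbb E\|\Pi(g-p)\|^2\le\frac{36}{\eta^2qR},\qquad\mathbb E\|g-p\|^2\le\frac{36R}{\eta^2q}.$$

Now consider a scout of order $k$ launched at $x$. A point $x'$ reported at time $t$ is *good* if $F(x')\le F(x)-c_kt$. The scout *fails* if it finishes without reporting a good point. The second key lemma traces every failure to a stationary point.

**Lemma 3.** *In normalized units, suppose that all measurements have the stated accuracy.*

1. *If a scout of order $0$ launched at $x$ fails, then $\|\nabla F(x)\|\le4$.*
2. *Suppose that a scout of order $k\ge1$ launched at $x$ fails, where $F(x)\le F^\star+2K$. Let $i$ be any station whose final score is within $\tau_k$ of the smallest. Then $|i|<M$, the scout at station $i$ has failed, and $F(x_i)\le F(x)+\tau_k$.*

### 3.3 Guarantees for Noise with One Expensive Direction

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let a pilot within $\epsilon/4$ of $\nabla F(y)$ be given. For any $\delta\in(0,1)$, MSD outputs an $\epsilon$-stationary point with probability at least $1-\delta$, using at most*
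$$\exp\!\big(C\sqrt{\log(2R)}\big)\Big(\frac{L\Delta}{\epsilon^2}+R\Big)\frac{Rv}{\epsilon^2}\,\log\frac{2RL\Delta}{\epsilon^2\delta}$$
*oracle calls.*

The leading term involves $Rv$, the geometric mean of the two variance bounds. This gives a result of independent interest for classical noise, which may be state-dependent and needs no noiseless gradient.

**Corollary 1.** *Let Assumption 1 hold. Suppose the noise is unbiased, with a law that may depend on the query point. Suppose also that $\mathbb E\langle e,z\rangle^2\le\sigma_1^2$ and $\mathbb E\|\Pi z\|^2\le\sigma_2^2$ at every point, for a known unit vector $e$ and known $\sigma_1\ge\sigma_2>0$. Let $R=\sigma_1/\sigma_2$. If $\epsilon\le\sigma_2/(C_0R^{9/4})$, then*
$$\exp\!\big(C\sqrt{\log(2R)}\big)\Big(\frac{L\Delta\,\sigma_1\sigma_2}{\epsilon^4}+\frac{\sigma_1^2}{\epsilon^2}\Big)\log\frac{2RL\Delta}{\epsilon^2\delta}$$
*calls suffice to output an $\epsilon$-stationary point with probability at least $1-\delta$.*

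### 3.4 Guarantees for General IID Noise

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\epsilon\le cq^7\sigma$. For any $\delta\in(0,1)$, MSD with the estimator CSGE outputs an $\epsilon$-stationary point with probability at least $1-\delta$, using at most*
$$\exp\!\big(C\sqrt{\log(1/q)}\big)\Big(\frac{L\Delta\sigma^2}{q\,\epsilon^4}+\frac{\sigma^2}{q^2\epsilon^2}\Big)\log\frac{L\Delta}{\epsilon^2q\delta}$$
*oracle calls.*

The bound does not depend on the dimension, and the method knows nothing about $P$ beyond $\sigma$ and $q$. Both terms are necessary.

**Theorem 3.** *Let $q\in(0,1/2]$ and $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. Suppose a randomized algorithm makes at most $N$ calls and outputs an $\epsilon$-stationary point with probability at least $3/4$, on every instance of Assumptions 1 and 2 in every dimension. Then, even if the algorithm knows $P$,*
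$$N\ge c\Big(\frac{L\Delta\sigma^2}{q\,\epsilon^4}+\frac{\sigma^2}{q^2\epsilon^2}\Big).$$
*Moreover, estimating the gradient at one prescribed point to accuracy $\epsilon$, with probability $3/4$, requires $c\sigma^2/(q^2\epsilon^2)$ calls in the worst case.*

## 4 Insights and Discussion

This section gives informal intuition for the proofs and compares the results with earlier work.

**Proof sketch of Theorem 2.** Take $\sigma=1$. Suppose that with probability $qR$ the noise is spread smoothly over a needle of length $R$ and unit width, and that otherwise it is enormous. A unit ball then has mass of order $q$. The effective variance per call is $R/q$ along the needle and $1/(qR)$ across it. Estimation is hardest at $R=1/q$, but then all other directions are easy. Lemma 2 shows that no law is substantially worse than this family. Its proof rests on a volume argument: whenever the noise looks flat in some direction, stretching the window in that direction gains mass almost in proportion to the volume.

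Now count cost in units of one measurement of $\Pi\nabla F$, so that a full gradient costs $R^2$. We want to pay this price only once per $R$ units of descent. In between, we follow both signs of the unknown derivative and keep one trajectory per level. This gives about $R$ trajectories, and hence the desired cost $R$ per unit of descent.

The obstacle is pruning. Comparing two points at distance $D$ to unit accuracy costs $D^2$, which is too much to pay at every step. At spacing $r$, however, a successful trajectory gains about $r$ between stations, so accuracy $r$ suffices. The trajectories being compared can also be kept within distance about $r^2$: after that much descent, smoothness lets us project them onto the boundary levels at an affordable loss. A comparison therefore costs about $(r^2/r)^2=r^2$ and is needed once per $r$ time units. This matches the cost of running $r$ trajectories, and the balance holds at every scale.

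**Discussion and comparison with SOTA.** Theorem 2 keeps the $\epsilon^{-4}$ rate of N-SGE [1], removes the density requirement, and replaces the law-dependent constant by an explicit one with the optimal exponent. Moment-based guarantees such as [2, 4, 5] do not cover Assumption 2.

Theorem 3 shows that the factor $q^{-2}$ familiar from [9, 10] is unavoidable for one gradient. By Theorem 2, it has to be paid only once per $1/q$ descent steps. In particular, when $L\Delta/\epsilon^2\le1/q$, solving the whole problem costs about as much as estimating a single gradient.

Corollary 1 does not contradict the optimality of SGD in [3]. In that construction, the direction of the noise changes with the state.

These results concern exponents. The constant in the factor $\exp(C\sqrt{\log(1/q)})$ is large, and we do not propose MSD as a practical replacement for N-SGE.

## 5 Conclusion

With one noiseless gradient and IID noise that is small with probability $q$, the leading term of the non-convex oracle complexity scales as $q^{-1-o(1)}$, although gradient estimation scales as $q^{-2}$. The reason is that a noise law can be very flat in only one direction, and one direction can be handled by search. Two questions remain open: whether the subpolynomial factor can be removed, and what the optimal exponent is when $\epsilon$ is not small compared to $q^7\sigma$.

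## Appendix

Appendices A and B prove Lemmas 2 and 3. Appendix C proves the upper bounds, and Appendix D the lower bound.

### A On Lemma 2

We first record some properties of $\Psi$. We have $\|\Psi\|^2\le\chi$ and $\|\Psi\|\le1/2$. The Jacobian of $\Psi$ at $w$ has eigenvalues $\chi$ and $\chi^2(1-\|w\|^2)$, so $\Psi$ is $1$-Lipschitz. For a unit vector $u$,
$$D^2\Psi(w)[u,u]=\big(8\chi^3\langle w,u\rangle^2-2\chi^2\big)w-4\chi^2\langle w,u\rangle u.$$
This has norm at most $4$, since $\chi\|w\|\le1/2$.

*Calibration.* Initially $a(I)\ge q/2$. Suppose that $a=a(W)\ge q/2$, so that $\epsilon\le\eta a/4$, and that step 3 is executed. Then
$$u^\top J(W)u\le2\eta(a+\epsilon)+\epsilon\le3\eta a,$$
which means $2\,\mathbb E\langle u,\Psi(Wz)\rangle^2\ge(1-3\eta)a$. The new matrix $W'$ satisfies
$$\|W'z\|^2=\|Wz\|^2-(2\eta-\eta^2)\langle u,Wz\rangle^2.$$
By convexity of $t\mapsto1/(1+t)$,
$$a(W')\ge a+(2\eta-\eta^2)\,\mathbb E\langle u,\Psi(Wz)\rangle^2\ge a\big(1+\eta-\tfrac72\eta^2\big)\ge a\exp(\eta/2).$$
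Thus $a\ge q/2$ persists. Since $a\le1$, there are at most $2\log(2/q)/\eta$ updates.

Each update multiplies $\det W$ by $1-\eta$, and hence multiplies $a\det W$ by at least $1-\frac92\eta^2$. At termination, Bernoulli's inequality gives
$$a\det W\ge\frac q2\big(1-9\eta\log(2/q)\big)\ge\frac q4.$$
Since $\|W\|\le1$, all singular values of $W^{-1}$ are at least one. Therefore
$$R_1R_2\le\frac{4a}{q},\qquad1\le R\le\frac4q,\qquad\|\hat J^{-1}\|\le\frac1{2\eta\hat a}\le\frac1{\eta a}.\tag{4}$$

*Bias.* Let $h=\nabla F(x)-p$. The bracket in (2) is $B=\Psi(Wz_1+Wh)-\Psi(Wz_2)$, with $z_1,z_2\sim P$. By Taylor's theorem, $\mathbb EB=J(W)Wh+\zeta$, where $\|\zeta\|\le2\rho^2$. Hence
$$\|\mathbb Eg-\nabla F(x)\|=\big\|W^{-1}\hat J^{-1}\big[(J(W)-\hat J)Wh+\zeta\big]\big\|\le\frac{R_1}{\eta a}(\epsilon\rho+2\rho^2)\le\frac{12\rho^2}{\eta q}.$$

*Second moments.* We have $\|B\|\le\rho+\|\Psi(Wz_1)\|+\|\Psi(Wz_2)\|$ and $\rho^2\le a$. It follows that $\mathbb E\|B\|^2\le3(\rho^2+2a)\le9a$. Since $\|\Pi W^{-1}\|=R_2$ and $\|W^{-1}\|=R_1$,
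$$\mathbb E\|\Pi(g-p)\|^2\le\frac{9R_2^2}{\eta^2a},\qquad\mathbb E\|g-p\|^2\le\frac{9R_1^2}{\eta^2a}.$$
Substituting $a\ge qR_1R_2/4$ from (4) completes the proof. ∎

### B On Lemma 3

*Part 1.* The measurement guarantees $\langle\nabla F(x),\hat d\rangle\ge\|\Pi\nabla F(x)\|-2$. Both steps have squared length at most $2$, so smoothness gives
$$\min_\pm F(x-\hat d\pm e)\le F(x)-\|\Pi\nabla F(x)\|-|\langle e,\nabla F(x)\rangle|+3\le F(x)-\|\nabla F(x)\|+3.$$
If $\|\nabla F(x)\|>4$, one of the two points is good.

*Part 2.* The replacement rule has two consequences:

- The score of an occupied station never increases.
- After a point $x'$ is processed at time $t$, its station has score at most $F(x')+4c_kt+2\tau_k$.

Station $0$ starts with score $F(x)$, so $S_i\le F(x)+\tau_k$. Equivalently,
$$F(x_i)\le F(x)+\tau_k-4c_kt_i.\tag{5}$$
This proves the last claim. We prove the others in three steps.

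*The station is interior.* Passing to a neighboring station takes time at least $r_{k-1}$, so $t_i\ge|i|r_{k-1}$. Suppose $|i|=M$. Then $t_i\ge r_k$, and $x_i$ is its own projection onto a boundary level. It is therefore reported at a time $t\in[t_i,2t_i]$. Since $\tau_k\le c_kt_i$, inequality (5) gives
$$F(x_i)\le F(x)-3c_kt_i\le F(x)-c_kt.$$
This report is good, a contradiction.

*Its scout has reported no good point.* Suppose it reported a good point $x'$ at time $t'\ge r_{k-1}$ on its own clock. Since $c_{k-1}=8c_k$,
$$F(x')+4c_k(t_i+t')\le S_i-4c_kt'\le S_i-4\tau_k.$$
The receiving station then has final score at most $S_i-2\tau_k$. This contradicts the choice of $i$.

*Its scout is finished.* Otherwise $t_i>\Lambda_k-\Lambda_{k-1}\ge\frac78\Lambda_k$. Since $\tau_k\le c_k\Lambda_k/2$, inequality (5) gives
$$F(x_i)\le F(x)-3c_k\Lambda_k=F(x)-3\min\{r_k^2,K\}.$$
If $K\le r_k^2$, then $F(x_i)<F^\star$, which is impossible. So $c_k\Lambda_k=r_k^2$.

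The two boundary projections of $x_i$ lie in opposite directions along $e$, each at distance at most $2r_k$. For one of them, say $x'$, the linear term in the smoothness inequality is non-positive. Therefore
$$F(x')\le F(x_i)+2r_k^2\le F(x)-c_k\Lambda_k.$$
The point $x'$ is reported at time $\Lambda_k$ and is good, a contradiction. ∎

### C Proofs of the Upper Bounds

**Proof of Theorem 1.** We work in normalized units. The parameters satisfy
$$\ell\le m,\qquad8^\ell\le M^3,\qquad R\le r_\ell\le MR,\qquad\Lambda_k/\tau_k\le M^7r_k.\tag{6}$$
We first analyze a run in which every measurement has the stated accuracy, and then bound the probability of an error.

*Correctness.* A descent phase that ends at time $t$ decreases $F$ by at least $c_\ell t/2$. The successful phases therefore have total duration at most $2K/c_\ell$. The last phase has duration $\Lambda_\ell\le K/c_\ell$.

Every good point passes the acceptance test, so the last scout fails. Its launch point satisfies $F(x)\le F^\star+K$. Each trace-back step selects a station whose score is within $\tau_k$ of the smallest, and $\sum_k\tau_k\le r_\ell\le K$. Part 2 of Lemma 3 thus applies successively for $k=\ell,\dots,1$. By part 1, the output satisfies $\|\nabla F\|\le4$.

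*Locality.* Consider a scout of order $k$ launched at $x$. By induction on the order and on time, every point $x'$ created by it or its descendants up to time $t$ satisfies
$$\|\Pi(x'-x)\|\le t,\qquad|s(x')-s(x)|\le r_k.\tag{7}$$
Indeed, a scout launched at an interior station at time $t_i$ adds at most $t-t_i$ to the first quantity and at most $r_{k-1}$ to the second.

By convexity, every point at which $g$ is evaluated during a phase lies within $\Lambda_\ell+r_\ell\le2M^5R^2$ of that phase's launch point. This includes the trace-back. At all these points, the pilot error is at most $1+2M^5R^2$.

By (6) and (7), in every measurement of a difference, the segment length divided by the required accuracy is at most $H=8M^8R$. Since $M^8=\mathcal O(R^{1/4})$, we can fix a universal $C_0\ge1$ such that
$$1+2M^5R^2\le4C_0R^{9/4},\qquad\frac4{C_0R^{5/4}}\le\frac1{2H}.$$
Assumption 3 then applies at every evaluation, and the bias of each measurement is at most half of its required accuracy.

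*Cost of a measurement.* Let one *unit* be $(v/\epsilon^2)\log(1/\delta')$ oracle calls. By Lemma 1, the following costs suffice for error probability $\delta'$:

- $\mathcal O(1)$ units to measure $\Pi\nabla F$ to accuracy $1$;
- $\mathcal O(R^2)$ units to measure $\nabla F$ to accuracy $1$;
- for $F(x')-F(x)$ to accuracy $\tau$, a number of units of order
$$1+\frac{\|\Pi(x'-x)\|^2+R^2|s(x')-s(x)|^2}{\tau^2}.\tag{8}$$

For (8), we bound the variance of (3) by its second moment about $\langle p,x'-x\rangle$, and split $x'-x$ along $e$ and $e^\perp$.

*Cost of a scout.* Let $B_kr_k$ bound the cost of advancing a scout of order $k$ by one report. Then $B_0=\mathcal O(1)$. In each period of length $r_{k-1}$, a scout of order $k$ advances at most $2M$ smaller scouts and makes at most $2M(4M+2)$ comparisons. Each comparison involves two points on the same level, at distance at most $2\Lambda_k$. By (6) and (8), it costs $\mathcal O(M^{14}r_k^2)$. Consequently,
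$$B_k\le2MB_{k-1}+\mathcal O(M^{17}r_k).$$
Dividing by $r_k$ and iterating gives $B_\ell=\mathcal O(2^\ell M^{17}r_\ell)=\mathcal O(M^{19}R)$.

*Total cost.* By (7) and (8), an acceptance test costs $\mathcal O(R^2/c_\ell^2)$. Every $r_\ell\ge R$ time units, there are at most $4M+2$ such tests and at most one pilot update. The descent therefore costs $M^{\mathcal O(1)}R$ per unit of time, and its total duration is at most $3K/c_\ell$.

The trace-back makes at most $\ell(2M+1)$ measurements, each of cost
$$\mathcal O\big((\Lambda_k^2+R^2r_k^2)/\tau_k^2\big)=M^{\mathcal O(1)}R^2.$$
Since $K\ge R$, the total cost in units and the number of measurements are both at most some $n_*=M^{\mathcal O(1)}RK$.

*Probability of error.* Set $\delta'=\delta/(2n_*)$. As long as all earlier measurements are accurate, the next one is inaccurate with conditional probability at most $\delta'$. A union bound shows that all are accurate with probability at least $1-\delta$. The theorem follows from $K\le32L\Delta/\epsilon^2+2MR$ and $\log M=\mathcal O(\sqrt{\log(2R)})$. ∎

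**Proof of Corollary 1.** Take $g(x;p)=Y(x)$, which is unbiased. If $\|\nabla F(x)-p\|\le C_0R^{9/4}\epsilon\le\sigma_2$, then $\mathbb E\|\Pi(g-p)\|^2\le2\sigma_2^2$ and $\mathbb E\|g-p\|^2\le3\sigma_1^2$. So Assumption 3 holds with $v=3\sigma_2^2$. By Lemma 1, the first pilot can be found with probability $1-\delta/4$ from $\mathcal O(\sigma_1^2\epsilon^{-2}\log(4/\delta))$ calls. Now apply Theorem 1 with confidence parameter $\delta/2$. ∎

**Proof of Theorem 2.** Rescale so that $\sigma=1$. For small $c$, the condition $\epsilon\le cq^7$ implies $\epsilon\le\eta q/8$.

The scalar $\chi$ and the Frobenius norm of $2\Psi\Psi^\top$ are both at most one. By Lemmas 1 and 2, all calibration estimates are therefore accurate with probability at least $1-\delta/2$, at a total cost of $\mathcal O\big(\eta^{-2}\epsilon^{-2}\log(1/(\eta\delta))\big)$ calls.

On this event, apply Lemma 2 with $\rho=C_0R^{9/4}\epsilon$. Since $R\le4/q$, we have $\epsilon\le\rho\le\sqrt{q/2}$ for small $c$. The bias condition in Assumption 3 holds as soon as
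$$\epsilon\le\frac{\eta q}{12C_0^3R^{23/4}}.$$
This follows from $\epsilon\le cq^7$, because $q^{1/4}\log(2/q)$ is bounded.

Thus Assumption 3 holds with $v=36/(\eta^2qR)\ge\epsilon^2$. Apply Theorem 1 with the pilot $\nabla F(y)$ and confidence parameter $\delta/2$. The result follows from $Rv=\mathcal O(q^{-1}\log^2(2/q))$ and $R\le4/q$. ∎

### D Proof of the Lower Bound

We take $y=0$ and prove the two terms of Theorem 3 separately.

#### D.1 The cost of one gradient

Let $d=1$ and $z\sim\mathcal N(0,\sigma^2/(16q^2))$. A standard Gaussian lies in $[-4q,4q]$ with probability at least $q$, so Assumption 2 holds.

For $b\in\{2,6\}$, let $F_b'(x)$ be $Lx-b\epsilon$ clipped to $[-2\epsilon,2\epsilon]$. Both costs are $L$-smooth, have derivative $-2\epsilon$ at $0$, and have gap at most $12\epsilon^2/L\le\Delta$. Their sets of $\epsilon$-stationary points are disjoint, and their derivatives at $4\epsilon/L$ are $\pm2\epsilon$. Either task in the theorem therefore distinguishes the two costs with probability $3/4$.

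Since $|F_2'-F_6'|\le4\epsilon$, each call contributes at most $128q^2\epsilon^2/\sigma^2$ to the Kullback–Leibler divergence between the transcripts. Pinsker's inequality gives $N\ge\sigma^2/(256q^2\epsilon^2)$.

#### D.2 A chain for state-independent noise

The noise in [3] depends on the state, so we need a different construction. Fix two smooth, non-negative, non-decreasing functions:

- $\theta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\phi$, with $\phi'\ge1$ on $[-1,2]$ and $\phi'=0$ outside $[-2,3]$.

Let $u_1,\dots,u_T$ be orthonormal, and write $\xi_j=\langle u_j,x\rangle$ and $\xi_0=2$. For a small $\omega\in(0,1/4]$, put
$$\pi(t)=\min\{\max\{t-\omega,0\},3\},\qquad h(t)=2\int_0^t\pi.$$
For $1\le j\le k\le T$, define
$$f_j=-\theta(\xi_{j-1})\phi(\xi_j),\qquad Q_{j,k}=\sum_{i=j}^kh(\xi_i),\qquad D_k=\|x\|^2-Q_{1,k},$$
$$A_k=\theta(D_k)\sum_{j\le k}\big(1-\theta(4Q_{j,k})\big)f_j,\qquad G_k=\sum_{j\le k}f_j-A_k+\frac\lambda2D_k,$$
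$$F_k=\frac\lambda2\|x\|^2+\big(1-\theta(\|x\|/\varrho)\big)\Big(G_k-\frac\lambda2\|x\|^2\Big).$$
The function $F_k$ depends only on $u_1,\dots,u_k$. We call $x$ *$k$-revealing* if $\|x\|\le2\varrho$ and at least one of the following holds:

- **(i)** $\xi_j\ge\omega$ for some $j>k$;
- **(ii)** $\xi_k\ge1$ and $D_k\le2$.

**Lemma 4.** *There are universal constants $\lambda,C_*$, and parameters $\omega,\varrho$ depending only on $T$, such that:*

1. *$F_T$ is $C_*$-smooth and $F_T(0)-\inf F_T\le C_*T$.*
2. *$\|\nabla F_k-\nabla F_{k-1}\|\le C_*$ everywhere, for $k\ge2$.*
3. *$\|\nabla F_T(x)\|\ge1/2$ if $\xi_T<2$ or $\|x\|\ge\varrho$.*
4. *For $k<T$, $\nabla F_T(x)=\nabla F_k(x)$ unless $x$ is $k$-revealing.*

*Proof.* Let $n_k=x-\sum_{j\le k}\pi(\xi_j)u_j$. The identity $h(t)=2(t-\omega)\pi(t)-\pi(t)^2$ gives
$$D_k=\|n_k\|^2+2\omega\sum_{j\le k}\pi(\xi_j),\qquad\nabla D_k=2n_k.\tag{9}$$
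Also $h\ge\pi^2$. Hence each $Z\in\{D_k,Q_{j,k}\}$ is $2$-smooth and satisfies $\|\nabla Z\|^2\le4Z$. It follows that $\theta(D_k)$ and $\theta(4Q_{j,k})$ have universally bounded and Lipschitz gradients.

The $j$-th summand of $A_k$ is supported in the closed set $\{\xi_{j-1}\ge1,\ Q_{j,k}\le1/2\}$. These sets are disjoint, because $h(1)>1/2$. So $|A_k|$, $\|\nabla A_k\|$ and the Lipschitz constant of $\nabla A_k$ are at most a universal $C_1$. Set $\lambda=2C_1+4$.

*Claims 1 and 2.* The Hessian of $\sum_jf_j$ is tridiagonal in the coordinates $\xi_j$, with bounded entries. Thus $G_k-\frac\lambda2\|x\|^2$ is $\mathcal O(1)$-smooth, is $\mathcal O(\sqrt T)$-Lipschitz, and is $\mathcal O(1)$ at the origin. The cutoff has gradient $\mathcal O(1/\varrho)$ and Hessian $\mathcal O(1/\varrho^2)$, and it vanishes for $\|x\|\ge2\varrho$.

For $\varrho\ge\sqrt T$, the product of the two is therefore $\mathcal O(1)$-smooth and $\mathcal O(\sqrt T)$-Lipschitz. Choose $\varrho$ to be a large enough multiple of $\sqrt T$ that $\|\nabla F_T\|\ge1$ whenever $\|x\|\ge\varrho$. The gap bound holds because $F_T$ is pointwise a convex combination of $G_T\ge-\mathcal O(T)$ and $\frac\lambda2\|x\|^2$.

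The difference $G_k-G_{k-1}=f_k-A_k+A_{k-1}-\frac\lambda2h(\xi_k)$ is $\mathcal O(1)$-Lipschitz and is $\mathcal O(1)$ at the origin. It remains $\mathcal O(1)$-Lipschitz after multiplication by the cutoff, which proves claim 2.

*Claim 3.* It remains to treat $\|x\|<\varrho$ and $\xi_T<2$, where $F_T=G_T$. The derivative of $\sum_if_i$ along $u_j$ is bounded and non-positive, and it vanishes if $\xi_j>3$. If $\xi_j\le3$, then $\langle u_j,n_T\rangle\le\omega$. Therefore
$$\langle\nabla G_T,n_T\rangle\ge\lambda\|n_T\|^2-C_1\|n_T\|-\mathcal O(T\omega).$$
Take $\omega=c/T$ with $c$ small. If $\|n_T\|\ge1/2$, the right-hand side is at least $\|n_T\|$, so $\|\nabla G_T\|\ge1$.

If $\|n_T\|<1/2$, then $D_T<1$ by (9), and $A_T$ vanishes near $x$. Let $j$ be the first index with $\xi_j<2$. Then $\theta(\xi_{j-1})=1$ and $\xi_j\ge\langle u_j,n_T\rangle>-1/2$. Hence $\langle u_j,\nabla G_T\rangle\le-1+\lambda\omega\le-1/2$.

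*Claim 4.* The claim is immediate if $\|x\|>2\varrho$. If $\xi_j<\omega$ for all $j>k$, then near $x$ we have
$$G_T-G_k=\big(1-\theta(D_k)\big)f_{k+1}.$$
This vanishes near $x$ if $\xi_k<1$ or $D_k>2$. ∎

#### D.3 The leading term

Set
$$T=\Big\lfloor\frac{L\Delta}{16C_*^2\epsilon^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sigma^2}{768C_*^2\epsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{(T-2)n}{8q}\Big\rfloor.$$
For small $c$, we have $T\ge6$ and $n\ge1$, and $N$ is of order $L\Delta\sigma^2/(q\epsilon^4)$. We show that $N$ calls do not suffice.

Draw $(u_1,\dots,u_T)$ uniformly among orthonormal frames in $\mathbb R^d$, with $d\ge2T$, and let
$$F(x)=\frac{16C_*\epsilon^2}{L}\,F_T\Big(\frac{Lx}{4C_*\epsilon}\Big).$$
By Lemma 4, Assumption 1 holds. From now on we express queries in the argument of $F_T$, so that replies have mean $4\epsilon\nabla F_T$. The origin is not $1$-revealing, so the noiseless gradient depends only on $u_1$.

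With probability $2q$, let the noise be $\mathcal N(0,\sigma^2I/(2d))$, and call this an *inlier call*. Otherwise, let it be $\mathcal N(0,N(4C_*\epsilon)^2I)$. Markov's inequality gives $\mathbb P(\|z\|\le\sigma)\ge q$.

With probability at least $3/4$, there are at most $(T-2)n$ inlier calls. Condition on any such sequence of labels. Split the calls into consecutive windows $k=2,\dots,T-1$, each containing at most $n$ inlier calls. Append the output to the last window as an unanswered query.

Consider an *auxiliary run* in which window $k$ is answered using $F_k$ in place of $F_T$. We claim that, with probability tending to one as $d\to\infty$, no query in any window $k$ is $k$-revealing.

*Condition (i).* Given $u_1,\dots,u_k$, the queries in window $k$ are independent of the later frame vectors. By Chebyshev's inequality, a given query has norm at most $2\varrho$ and satisfies (i) with probability at most $4T\varrho^2/(\omega^2(d-T))$.

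*Condition (ii).* Let $x'$ be the component of a query orthogonal to $u_1,\dots,u_{k-1}$. By (9), condition (ii) implies $\|x'\|^2\le\xi_k^2+2\le3\xi_k^2$. Hence $\langle u_k,x'\rangle\ge\|x'\|/\sqrt3>0$.

Compare the auxiliary run, up to the end of window $k$, with a *null run* in which that window is answered using $F_{k-1}$. In the null run, the queries are independent of $u_k$ given $u_1,\dots,u_{k-1}$. A uniform unit vector in $\mathbb R^{d'}$ has inner product at least $t$ with a fixed unit vector with probability at most $\exp(-d't^2/2)$ [20, Lemma 2.2]. So in the null run, (ii) occurs in window $k$ with probability at most $(N+1)\exp(-d/12)$.

Given the frame and the past, the two runs give Gaussian replies with the same covariance. By Lemma 4, their means differ by at most $4C_*\epsilon$. A shift $\mu$ of $\mathcal N(0,\beta^2I)$ has a likelihood ratio with second moment $\exp(\|\mu\|^2/\beta^2)$. Conditioning call by call, the likelihood ratio of the two runs has second moment, under the null run, at most
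$$\exp\Big(\frac{2dn(4C_*\epsilon)^2}{\sigma^2}+1\Big)\le\exp\Big(\frac d{24}+1\Big).$$
By the Cauchy–Schwarz inequality, (ii) occurs in window $k$ of the auxiliary run with probability at most $2\sqrt{N+1}\exp(-d/48)$.

None of $N,T,\omega,\varrho$ depends on $d$, so a union bound proves the claim.

Finally, couple the true and auxiliary runs through the same frame, noise and algorithmic randomness. When no query is revealing, the two runs coincide by claim 4 of Lemma 4. The output is then not $(T-1)$-revealing, so claim 3 shows that its gradient has norm at least $2\epsilon$. The success probability, averaged over the frame, is therefore at most $1/4+o(1)$ as $d\to\infty$. For large $d$, some fixed frame makes it smaller than $3/4$. Together with D.1, this proves Theorem 3. ∎
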